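\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newcommand{\subdone}{\hfill$\square$\medskip}

\title{Link Delay Estimation via Loop-Free Probes in Networks Without Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed sensing recovers $k$ large link delays from a few sums over arbitrary sets of links, but a loop-free probe reports only the sum along a simple path. We show that, when the routes can be chosen, this restriction costs little in networks without bottlenecks. Consider a 3-connected network with $n$ nodes, maximum degree $\Delta$ and three attached boundary nodes. Suppose that every set $A$ of at most $n/2$ nodes has at least $\min\{|A|^\gamma,(\Delta\log n)^C\}$ outside neighbors, where $\gamma>0$ is fixed and $C$ depends only on $\gamma$. We prove that the total delay of any set of links is a linear combination of the delays of at most $(\Delta\log n)^C$ simple end-to-end paths. Consequently, there exists a routing matrix with at most $k(\Delta\log n)^C$ rows for which $l_1$ minimization recovers every $k$-sparse delay vector, and has the error bound of an expander on nearly sparse vectors. For bounded degree this is optimal up to a polylogarithmic factor. The network need not be an expander or mix rapidly. If the bottleneck condition is dropped, $\Omega(n)$ probes can be necessary even for $k=2$.
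\end{abstract}

\section{Introduction}\label{S:Intro}

Delay tomography infers the delays of the links inside a network from probes sent between its boundary nodes. Delays add along a route, so the observations are
\begin{equation}\label{E:model}
\mathbf{y}=\mathbf{R}\mathbf{x},
\end{equation}
where $\mathbf{x}$ lists the link delays and each of the $r$ rows of the routing matrix $\mathbf{R}$ marks the links of one route. Recovering an arbitrary $\mathbf{x}$ takes as many routes as there are links. When only $k$ links are congested, one hopes to use about $k$ routes.

\begin{definition}\label{Def:ident}
A network with routing matrix $\mathbf{R}$ is $k$-identifiable if different vectors with at most $k$ nonzero entries give different observations in Eq.~\eqref{E:model}.
\end{definition}

Firooz and Roy \cite{firooz} approached this problem through expander graphs. If $\mathbf{R}$ is the bi-adjacency matrix of a good expander, then by \cite{berinde} the linear program (LP)
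\begin{equation}\label{E:LP}
\min\|\mathbf{x}'\|_1\quad\text{subject to}\quad\mathbf{R}\mathbf{x}'=\mathbf{y}
\end{equation}
has an error proportional to the total delay of the uncongested links. They asked how many networks enjoy such a guarantee, and studied the question by simulation for predetermined routes. Behind it lies a question about the topology alone: \emph{which networks have any small set of simple end-to-end paths that performs like an expander?}

Existing compressive designs allow probes to revisit nodes and links. Xu, Mallada and Tang \cite{xu} use $O(k\tau^2\log n)$ random walks on sufficiently connected graphs, where $\tau$ is the mixing time. Their method follows that of \cite{cheraghchi} for group testing, and gives no saving on slowly mixing networks such as two-dimensional meshes. Wang et al.\ \cite{wang} measure connected sets of links by traversing each link twice. Cai et al.\ \cite{cai} let probes cross links repeatedly. The last two works subtract a reference probe to isolate the links of interest, and we use this idea too.

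For simple paths, the closest work is that of Ma et al.\ \cite{ma}. They show that all link delays can be identified exactly when an extended graph is 3-connected. They do not use sparsity, and the number of probes equals the number of links.

The difficulty with simple paths is that few probes must be very long. Even one long simple path is hard to guarantee. In a 3-connected cubic graph on $n$ nodes, the longest cycle has $\Omega(n^{0.8})$ nodes \cite{liu} and may have only $O(n^{0.95})$ \cite{bondy}. Compressed sensing needs paths of almost linear length, and it needs to control their contents.

\subsection{Contributions and Organization}

We answer the question for 3-connected networks that have no bottlenecks in the sense of Definition~\ref{Def:bf}. That condition never asks for a cut larger than a polynomial in $\Delta\log n$, where $\Delta$ is the maximum degree. For these networks, Theorem~\ref{Tm:main} shows that \emph{every} binary measurement can be computed exactly from $(\Delta\log n)^{O(1)}$ simple paths between three boundary nodes. Theorem~\ref{Tm:cs} deduces that $k(\Delta\log n)^{O(1)}$ such paths give the LP in Eq.~\eqref{E:LP} the guarantee of an expander, simultaneously for all sets of $k$ congested links. Theorem~\ref{Tm:lower} shows that both statements fail without a bottleneck condition.

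Unlike \cite{firooz}, we assume that the routes can be selected, as with source routing. We prove that the routes exist and do not bound the time needed to find them. The exponent of $\Delta\log n$ is large and has not been optimized.

The proof uses three results from graph theory: the polynomial grid-minor theorem \cite{chekuri}, a separator theorem \cite{plotkin}, and the packing of element-disjoint Steiner trees \cite{cheriyan}. Rerouting paths inside grid minors goes back to Robertson and Seymour \cite{robertson}; see also \cite{marx}. Other borrowed arguments are credited where they occur.

Section~\ref{S:model} gives the model and shows how to measure one link. Section~\ref{S:results} states the main results and describes the construction. Section~\ref{S:eval} examines the hypotheses, and Section~\ref{S:concl} lists open questions. All proofs are in the Appendix.

\emph{Notations}: a path is identified with its set of links, and $\one_F$ is the indicator vector of a link set $F$. For a node set $A$, $\partial A$ is the set of nodes outside $A$ with a neighbor in $A$. ``Disjoint'' means node-disjoint. A set $A$ is \emph{linked} to a set $B$ if there are $|A|$ disjoint paths from $A$ to $B$; such paths form a \emph{linkage}. The vector $\mathbf{x}_{S^c}$ is $\mathbf{x}$ with the entries in $S$ set to zero.

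\section{Routing Matrix and Simple Paths}\label{S:model}

A network has a \emph{core}, which is a simple undirected graph $G=(V,E)$ with $n$ nodes and maximum degree $\Delta$. Three boundary nodes $b_1,b_2,b_3$ are joined by \emph{access links} to three arbitrary distinct core nodes $z_1,z_2,z_3$. A link has the same delay in both directions. A \emph{probe} is a simple path between two boundary nodes, and the rows of $\mathbf{R}$ are indicator vectors of probes. A \emph{signed sum of $r$ probes} is a vector $\pm\one_{P_1}\pm\cdots\pm\one_{P_r}$, with repetitions allowed. We write
\[
\Lambda=\Delta\log_2 n .
\]

\begin{definition}\label{Def:bf}
Let $0<\gamma\le1$. The graph $G$ is $(\gamma,L)$-bottleneck-free if every nonempty $A\subset V$ with $|A|\le n/2$ satisfies
\begin{equation}\label{E:bf}
|\partial A|\ge\min\{|A|^\gamma,\,L\}.
\end{equation}
\end{definition}

For a node set $T$, a \emph{$T$-path} is a path that joins two different nodes of $T$ and has no inner node in $T$. A \emph{fan} from $v\notin T$ to $T$ consists of three paths from $v$ that share only $v$ and meet $T$ exactly in their last nodes. The following lemma is a variant of the identities used in \cite{ma}.

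\begin{lemma}\label{L:link}
Let $e=uv$ be a link with $u,v\notin T$, and suppose that $u$ and $v$ each have a fan to $T$. Then there are $T$-paths $Q_1,\dots,Q_4$ with
\begin{equation}\label{E:four}
2\cdot\one_e=\one_{Q_1}+\one_{Q_2}-\one_{Q_3}-\one_{Q_4}.
\end{equation}
Their union is connected, and they have at most four different ends. Each node occurs as an end of $Q_1,Q_2$ as often as it occurs as an end of $Q_3,Q_4$.
\end{lemma}
\emph{Proof}: see Appendix.

If $G$ is 3-connected, every core node has a fan to $\{b_1,b_2,b_3\}$. Any one core link can therefore be measured with four probes. We will carry out this measurement for many links at once, on shared probes.

\section{Bottleneck-Free Networks and Identifiability}\label{S:results}

\subsection{Arbitrary Measurements and $k$-identifiability}

\begin{theorem}\label{Tm:main}
For every $0<\gamma\le1$ there is a constant $C$ with the following property. If $G$ is 3-connected and $(\gamma,\Lambda^C)$-bottleneck-free, then for every set $F$ of links, $8\cdot\one_F$ is a signed sum of at most $\Lambda^C$ probes.
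\end{theorem}
\emph{Proof}: see Appendix.

Thus any scheme based on binary measurements can be run on such a network with loop-free probes, at a cost factor of $\Lambda^C$. Taking $F=E$ also shows that $\Lambda^C$ simple paths cover the network, so that one of them has at least $n/\Lambda^C$ links. Applying the theorem to the rows of an expander gives our result on delay estimation.

\begin{theorem}\label{Tm:cs}
For every $0<\gamma\le1$ there is a constant $C$ with the following property. Let $G$ be 3-connected and $(\gamma,\Lambda^C)$-bottleneck-free, and let $k\ge1$. There is a routing matrix $\mathbf{R}$ of at most $k\Lambda^C$ probes such that, for every delay vector $\mathbf{x}$ and every set $S$ of at most $k$ links, each solution of Eq.~\eqref{E:LP} satisfies
\begin{equation}\label{E:error}
\|\mathbf{x}-\mathbf{x}'\|_1\le4\,\|\mathbf{x}_{S^c}\|_1 .
\end{equation}
In particular, the network is $k$-identifiable.
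\end{theorem}
\emph{Proof}: see Appendix.

Any design needs at least $\min\{2k,|E|\}$ probes, by linear algebra. It also needs $\Delta/2$ probes to cover the links at a node of degree $\Delta$. The hypothesis only has to hold in part of the network.

\begin{corollary}\label{C:part}
Let $G$ be 3-connected, and let $G_0$ be a subgraph that satisfies the hypotheses of Theorem~\ref{Tm:cs}. If $\beta$ links of the network lie outside $G_0$, then Eq.~\eqref{E:error} is achieved with at most $k\Lambda^C+4\beta$ probes.
\end{corollary}
\emph{Proof}: see Appendix.

The construction behind Theorem~\ref{Tm:main} has three parts. Near many links of $F$ we find small grid-like subgraphs, called junctions, through which a simple path can pass many times. We then connect the junctions by disjoint paths. Finally, we turn Eulerian graphs on the junctions into probes.

From now on a quantity is called \emph{small} if it is at most $\Lambda^c$, where $c$ depends only on $\gamma$ and on the exponents of the small quantities fixed before it. A set or subgraph is small if its number of nodes is small.

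\subsection{Junctions}

Take a rectangular grid with nodes $(i,j)$ and $1\le i\le 2M$. Keep all horizontal edges, and keep the vertical edge from $(i,j)$ to $(i,j+1)$ when $i+j$ is even. A \emph{wall} is a subdivision of this graph, and the subdivided edges are its \emph{segments}. Its \emph{rows} are the horizontal paths. Its $c$-th \emph{column} is the zigzag path on the nodes with $i\in\{2c-1,2c\}$, directed upward. A wall has \emph{order} $M$ if it has $M$ columns and $M$ rows.

Fix an integer $h$, to be chosen in Lemma~\ref{L:connect}, and put $p=4(h+4)$.

\begin{definition}\label{Def:junction}
A junction is a wall in $G$ with $p+8$ columns and with rows numbered $0,\dots,2p+11$. Its ports are the first nodes of the middle $p$ columns. An inner segment is one whose ends both lie in these $p$ columns and in rows $p+6,\dots,2p+6$.
\end{definition}

Fix a family of disjoint junctions, and add a fictitious link $b_1b_2$, which is ignored in indicator vectors. A \emph{strand} is a path between two ports that contains no junction node other than ports. Let $\hat\pi$ denote the strand $\pi$ extended at both ends, up the columns of its two end ports, to their first nodes on row $p+6$. For a collection $\mathcal{M}$ of disjoint strands put
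\[
\mathbf{v}(\mathcal{M})=\sum_{\pi\in\mathcal{M}}\one_{\hat\pi}.
\]
We regard $\mathcal{M}$ as a multigraph, possibly with loops, whose vertices are all the junctions. It is \emph{admissible} if it is connected, all its degrees are even, and one strand contains $b_1b_2$.

\begin{lemma}\label{L:junction}
Let $\mathcal{M}$ be admissible.
\begin{itemize}
\item[(a)] There is a probe $P$ with $\one_P=\mathbf{v}(\mathcal{M})+\one_I$, where $I$ is a union of inner segments.
\item[(b)] For every union $I$ of inner segments, $2\cdot\one_I$ is a signed sum of $O(p^2)$ probes.
\end{itemize}
Hence $2\mathbf{v}(\mathcal{M})$ is a signed sum of $O(p^2)$ probes.
\end{lemma}
\emph{Proof}: see Appendix.

\subsection{Sites}

A site attaches the four paths of Lemma~\ref{L:link} to junctions, and leaves each junction many ways out. It depends on $h$ and on a length $\ell$.

\begin{definition}\label{Def:site}
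Let $A$ be a set of at most four nodes. A site at $A$ consists of disjoint junctions and the following paths. The paths are pairwise disjoint and contain no junction node other than ports.
\begin{itemize}
\item Each node of $A$ has a lead, which is a path from it to a port. At least one lead ends at each junction.
\item Each junction has $h$ exits, which are paths of more than $\ell$ nodes starting at its ports. The last $\ell$ nodes of an exit form its tail, and no tail contains a port.
\end{itemize}
A root site is a site at $\{z_1,z_2\}$. A site for a link $e$ consists of paths $Q_1,\dots,Q_4$ as in Lemma~\ref{L:link}, together with a site at the set of their ends that avoids their inner nodes. The body of a site is the set of its nodes outside the tails.
\end{definition}

The body of a site for a link is connected. The next lemma provides many sites. It is important that the size of their bodies does not grow with $\ell$.

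\begin{lemma}\label{L:sites}
For every small $h$ there is a small $g$ such that, for every small $\ell$, there is a small $q$ with the following property. Let $G$ be 3-connected and $(\gamma,q)$-bottleneck-free, and let $F\subset E$ have at least $2q$ links. Then there are a root site and sites for at least $|F|/(2q)$ links of $F$, all pairwise disjoint, whose bodies have at most $g$ nodes each.
\end{lemma}
\emph{Proof}: see Appendix.

Together, the bodies may cut the network apart. This is repaired by giving up at most half of the sites.

\begin{lemma}\label{L:connect}
There is an $h=O(\Delta\log^2n)$ such that, for every small $g$, there is a small $\ell$ with the following property. Let $G$ be $(\gamma,\ell)$-bottleneck-free. Suppose that it contains a root site and $m$ sites for links, all pairwise disjoint, with bodies of at most $g$ nodes. Then one can keep the root site and at least $m/2$ other sites so that the junctions of the kept sites are spanned by four trees $\mathcal{T}_1,\dots,\mathcal{T}_4$ of strands in $G$. All these strands are pairwise disjoint, and they meet the kept bodies only in exits.
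\end{lemma}
\emph{Proof}: see Appendix.

\section{Evaluation of the Conditions}\label{S:eval}

\subsection{Networks That Are Covered}

In a 3-connected graph with $n\ge6$, every set in Definition~\ref{Def:bf} has at least three outside neighbors. A constant factor in front of $|A|^\gamma$ can therefore be absorbed by lowering $\gamma$. So the theorems apply to all 3-connected expanders of bounded degree.

By the standard isoperimetric inequality for grids, they also apply to the $w\times(n/w)$ torus when both sides exceed a sufficiently large power of $\log n$. If $w$ is polylogarithmic, this network has mixing time $n^{2-o(1)}$, and yet $k\log^{O(1)}n$ simple paths suffice. The theorems use no symmetry or geometry.

\subsection{Networks With Bottlenecks}

Some local connectivity is needed, because two links in series cannot be told apart. The next result shows that 3-connectivity is not enough, and that the threshold $L$ in Eq.~\eqref{E:bf} has to grow at least linearly with $\Delta$.

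\begin{theorem}\label{Tm:lower}
The following hold for every placement of the three boundary nodes.
\begin{itemize}
\item[(a)] For every even $n\ge6$ there is a 3-connected cubic core on $n$ nodes that needs at least $(n-6)/4$ probes to be 2-identifiable.
\item[(b)] For every $L\ge3$ there are arbitrarily large $L$-connected, $(1,L)$-bottleneck-free cores with $\Delta=3L+2$ that need at least $(n/2L)^{1/\log_2(2L+2)}$ probes to be 1-identifiable.
\end{itemize}
\end{theorem}
\emph{Proof}: see Appendix.

\section{Conclusion}\label{S:concl}

In a 3-connected bottleneck-free network with selectable routes, requiring probes to be simple end-to-end paths costs at most a factor polynomial in $\Delta\log n$. The routing matrix need not be an expander itself, since it is enough that its row space contains one. We leave open whether the routes can be found in polynomial time, and whether the threshold in the bottleneck condition can be made independent of $n$. It would also be useful to know whether $O(k\log n)$ probes suffice when the degree is bounded.

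\begin{thebibliography}{99}
\bibitem{firooz} M.~H. Firooz and S.~Roy, ``Link delay estimation via expander graphs,'' arXiv:1106.0941, 2011.
\bibitem{berinde} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff, and M.~Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' in \emph{Proc. Allerton Conf.}, 2008.
\bibitem{xu} W.~Xu, E.~Mallada, and A.~Tang, ``Compressive sensing over graphs,'' in \emph{Proc. IEEE INFOCOM}, 2011.
\bibitem{cheraghchi} M.~Cheraghchi, A.~Karbasi, S.~Mohajer, and V.~Saligrama, ``Graph-constrained group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{wang} M.~Wang, W.~Xu, E.~Mallada, and A.~Tang, ``Sparse recovery with graph constraints,'' arXiv:1207.2829, 2012.
\bibitem{cai} S.~Cai, M.~Bakshi, S.~Jaggi, and M.~Chen, ``FRANTIC: A fast reference-based algorithm for network tomography via compressive sensing,'' arXiv:1312.0825, 2013.
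\bibitem{ma} L.~Ma, T.~He, K.~K. Leung, A.~Swami, and D.~Towsley, ``Inferring link metrics from end-to-end path measurements: Identifiability and monitor placement,'' \emph{IEEE/ACM Trans. Netw.}, vol.~22, 2014.
\bibitem{liu} Q.~Liu, X.~Yu, and Z.~Zhang, ``Circumference of 3-connected cubic graphs,'' \emph{J. Combin. Theory Ser. B}, vol.~128, 2018.
\bibitem{bondy} J.~A. Bondy and M.~Simonovits, ``Longest cycles in 3-connected 3-regular graphs,'' \emph{Canad. J. Math.}, vol.~32, 1980.
\bibitem{chekuri} C.~Chekuri and J.~Chuzhoy, ``Polynomial bounds for the grid-minor theorem,'' \emph{J. ACM}, vol.~63, 2016.
\bibitem{plotkin} S.~Plotkin, S.~Rao, and W.~D. Smith, ``Shallow excluded minors and improved graph decompositions,'' in \emph{Proc. SODA}, 1994.
\bibitem{cheriyan} J.~Cheriyan and M.~R. Salavatipour, ``Packing element-disjoint Steiner trees,'' \emph{ACM Trans. Algorithms}, vol.~3, 2007.
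\bibitem{robertson} N.~Robertson and P.~D. Seymour, ``Graph minors. XIII. The disjoint paths problem,'' \emph{J. Combin. Theory Ser. B}, vol.~63, 1995.
\bibitem{marx} D.~Marx, P.~Seymour, and P.~Wollan, ``Rooted grid minors,'' \emph{J. Combin. Theory Ser. B}, vol.~122, 2017.
\bibitem{jaeger} F.~Jaeger, ``A note on sub-Eulerian graphs,'' \emph{J. Graph Theory}, vol.~3, 1979.
\bibitem{fleischner} H.~Fleischner, \emph{Eulerian Graphs and Related Topics}, Part~1, vol.~1. North-Holland, 1990.
\bibitem{diestel} R.~Diestel, T.~R. Jensen, K.~Yu. Gorbunov, and C.~Thomassen, ``Highly connected sets and the excluded grid theorem,'' \emph{J. Combin. Theory Ser. B}, vol.~75, 1999.
\bibitem{perfect} H.~Perfect, ``Applications of Menger's graph theorem,'' \emph{J. Math. Anal. Appl.}, vol.~22, 1968.
\bibitem{saranurak} T.~Saranurak and D.~Wang, ``Expander decomposition and pruning: Faster, stronger, and simpler,'' in \emph{Proc. SODA}, 2019.
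\bibitem{fomin} F.~V. Fomin and Y.~Villanger, ``Treewidth computation and extremal combinatorics,'' \emph{Combinatorica}, vol.~32, 2012.
\bibitem{censor} K.~Censor-Hillel, M.~Ghaffari, and F.~Kuhn, ``A new perspective on vertex connectivity,'' in \emph{Proc. SODA}, 2014.
\end{thebibliography}

\appendices
\section{Proofs of Theorems}

The proofs follow the order of the statements. Theorem~\ref{Tm:main} uses Lemmas~\ref{L:junction}--\ref{L:connect}, which are proved independently afterward. The symbol $\blacksquare$ closes the proof of a statement from the main text, and $\square$ closes that of an auxiliary lemma.

\medskip
Proof of \emph{Lemma} \ref{L:link}: first we find a fan from $v$ that uses $e$. Take any fan from $v$. If $u$ lies on it, shortcut that path through $e$. Otherwise follow a path from $u$ to $T$ that avoids $v$ until it first meets the fan or $T$, and use it to reroute one path of the fan through $e$. Write the resulting fan as $e+K_1$, $K_2$, $K_3$, where $K_1$ runs from $u$ to $t_1\in T$.

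Call a node $w\ne t_1$ of $K_1$ \emph{attached} if some path $Q$ joins it to $(K_2\cup K_3\cup T)\setminus\{v,t_1\}$ and has no inner node in the fan or in $T$. An attached node exists, because $\{v,t_1\}$ does not separate $u$ from $T$. Choose the fan and $w$ so that $K_1[u,w]$ is as short as possible.

Suppose that $w\ne u$. The set $\{v,w\}$ does not separate $u$ from $T$. So there is a path $Q'$ from a node $w'$ of $K_1[u,w)$ to a node of the fan or $T$ outside $K_1[u,w]\cup\{v\}$, with no inner node in the fan or $T$. By minimality $w'$ is not attached. Hence $Q'$ ends on $K_1$ beyond $w$ and is disjoint from $Q$. Reroute $K_1$ along $Q'$. In the new fan $w'$ is attached, by the old $K_1[w',w]$ followed by $Q$. This contradicts minimality, so $w=u$.

By symmetry assume that $Q$ does not end on $K_3$. If it ends on $K_2$, continue it along $K_2$ to $T$. Call the resulting path $K_4$. It avoids $K_3$ and meets $K_1$ only in $u$. The $T$-paths
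\begin{align*}
Q_1&=K_1+e+K_2, & Q_2&=K_4+e+K_3,\\
Q_3&=K_1+K_4, & Q_4&=K_2+K_3
\end{align*}
have all the stated properties. \done

Proof of \emph{Theorem} \ref{Tm:main}: choose, in this order, $h$ from Lemma~\ref{L:connect}, $g$ from Lemma~\ref{L:sites}, $\ell$ from Lemma~\ref{L:connect}, and $q$ from Lemma~\ref{L:sites}. Let $C$ be large enough that $\Lambda^C\ge\max\{\ell,q\}$.

Let $F\subset E$ with $|F|\ge2q$. The two lemmas give a root site, sites for a set $F'\subset F$ of at least $|F|/(4q)$ links, and trees $\mathcal{T}_1,\dots,\mathcal{T}_4$. The two leads of the root site, two access links and $b_1b_2$ form a strand $\pi_0$.

For every even set of vertices of a tree, some subforest has exactly that set as its vertices of odd degree. As in \cite{jaeger}, we can therefore add a subforest of $\mathcal{T}_2$ to $\mathcal{T}_1\cup\{\pi_0\}$ and obtain an admissible collection $\mathcal{M}_0$.

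Fix $j\in\{1,2,3,4\}$. In the site of each link of $F'$, the path $Q_j$ and the leads from its two ends form a strand. Let $\mathcal{S}_j$ be the collection of these strands. Choose subforests $\mathcal{J}_3\subset\mathcal{T}_3$ and $\mathcal{J}_4\subset\mathcal{T}_4$ with the same odd-degree vertices as $\mathcal{S}_j$. The collections
\begin{align*}
\mathcal{M}_1&=\mathcal{M}_0\cup\mathcal{S}_j\cup\mathcal{J}_3,\\
\mathcal{M}_2&=\mathcal{M}_0\cup\mathcal{S}_j\cup\mathcal{J}_4,\\
\mathcal{M}_3&=\mathcal{M}_0\cup\mathcal{J}_3\cup\mathcal{J}_4
\end{align*}
consist of disjoint strands and are admissible. Moreover,
\[
2\mathbf{v}(\mathcal{S}_j)=\mathbf{v}(\mathcal{M}_1)+\mathbf{v}(\mathcal{M}_2)-\mathbf{v}(\mathcal{M}_3)-\mathbf{v}(\mathcal{M}_0).
\]
By Lemma~\ref{L:junction}, $4\mathbf{v}(\mathcal{S}_j)$ is a signed sum of $O(p^2)$ probes. By Lemma~\ref{L:link},
\[
2\cdot\one_{F'}=\mathbf{v}(\mathcal{S}_1)+\mathbf{v}(\mathcal{S}_2)-\mathbf{v}(\mathcal{S}_3)-\mathbf{v}(\mathcal{S}_4),
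\]
since each lead and its extension occur equally often with each sign. Thus $8\cdot\one_{F'}$ is a signed sum of $O(p^2)$ probes.

Replace $F$ by $F\setminus F'$ and repeat. After $O(q\log n)$ rounds fewer than $2q$ links remain. Treat these one at a time by Lemma~\ref{L:link}, with $T=\{b_1,b_2,b_3\}$.

It remains to treat the access links. The node $z_i$ has a fan to the boundary nodes, and one of its paths is the access link $z_ib_i$. Twice the indicator of that path is a signed sum of the three probes contained in the fan. The total number of probes is small, so it is at most $\Lambda^C$ after enlarging $C$. \done

Proof of \emph{Theorem} \ref{Tm:cs}: we use the following result of \cite{berinde}. Let $\mathbf{A}$ be a binary matrix with $d$ ones in each column, in which any $j\le2k$ columns together have ones in at least $(1-\epsilon)dj$ rows, where $\epsilon<1/6$. If $\mathbf{A}\mathbf{x}'=\mathbf{A}\mathbf{x}$, $\|\mathbf{x}'\|_1\le\|\mathbf{x}\|_1$ and $|S|\le k$, then
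\[
\|\mathbf{x}-\mathbf{x}'\|_1\le\frac{2(1-2\epsilon)}{1-6\epsilon}\,\|\mathbf{x}_{S^c}\|_1 .
\]
For $\epsilon=1/10$ the factor is 4, and there is such a matrix with one column per link and $O(k\log n)$ rows.

Apply Theorem~\ref{Tm:main} to each row of $\mathbf{A}$, and let $\mathbf{R}$ consist of all the probes obtained. Every row of $\mathbf{A}$ lies in the row space of $\mathbf{R}$. A solution of Eq.~\eqref{E:LP} therefore satisfies $\mathbf{A}\mathbf{x}'=\mathbf{A}\mathbf{x}$ and $\|\mathbf{x}'\|_1\le\|\mathbf{x}\|_1$, which gives Eq.~\eqref{E:error}. Enlarging $C$ absorbs the factor $O(\log n)$. \done

Proof of \emph{Corollary} \ref{C:part}: by Menger's theorem, there are three disjoint paths from the boundary nodes that meet $G_0$ only in their last nodes. Use them as the access links of $G_0$, and apply the previous proof with a matrix $\mathbf{A}$ on the links of $G_0$. Measure each other link with at most four probes. Then $\mathbf{x}'$ agrees with $\mathbf{x}$ outside $G_0$, and the result of \cite{berinde} applies to their restrictions to $G_0$. \done

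Proof of \emph{Lemma} \ref{L:junction}: order the strand ends at each junction from left to right. While a junction has four or more ends left, take three consecutive ones, $\alpha_1,\alpha_2,\alpha_3$. Move either $\alpha_1,\alpha_2$ or $\alpha_2,\alpha_3$ to a new vertex of the multigraph.

One of these two choices keeps the multigraph connected; this is the splitting argument of \cite{fleischner}. Indeed, suppose that the first choice disconnects it. The component of the new vertex has even degrees, so a trail that avoids the junction joins $\alpha_1$ to $\alpha_2$. Under the second choice, this trail joins the new vertex to the junction.

When no more splitting is possible, all degrees equal two and the multigraph is a single cycle. At each junction we have listed at most $p/2$ pairs of ends. The two ends of each pair are consecutive among the ends that belong to no earlier pair.

To \emph{join a pair on row $j$}, extend both strands up their columns to the first nodes on row $j$, and connect these nodes along the row. Suppose that the pairs are joined, in order, on increasing rows $j\ge1$. Every column between those of a pair is then unused or has stopped on a lower row. So the joining paths are disjoint, and they contain no ports except their own ends. Together with the strands they form a simple cycle. Deleting $b_1b_2$ leaves a probe.

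For (a), join the pairs on rows $p+7,p+8,\dots$. Everything added beyond the extended strands $\hat\pi$ consists of inner segments.

For (b), join all pairs except the last on rows $1,2,\dots$, and extend the last pair to row $p+1$. Any path between these two ends within the \emph{upper part} of the junction, meaning rows $p+1$ and above, completes the routing. This path can be chosen independently at each junction.

Let $f$ be an inner segment, with ends $u$ and $v$. The two faces of the wall that contain $f$ are together bounded by a cycle $O$, which $u$ and $v$ divide into two arcs. The eight faces around these two have an outer boundary cycle $O'$. It is disjoint from $O$ and lies in the upper part. Choose inner nodes $a$ and $b$ of the two arcs, and segments from them to two distinct nodes of $O'$.

Apart from pendant corners, the upper part is 2-connected. So the last pair is linked to $O'$. Stopping at the first nodes on $O'$, the two paths avoid $O$ by planarity. Continue them disjointly along the cycle $O'$ to the two chosen segments, and then to $a$ and $b$. Within $O\cup f$ there are four paths from $a$ to $b$, and
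\[
\one_{auvb}+\one_{avub}-\one_{aub}-\one_{avb}=2\cdot\one_f .
\]

Now choose at most one inner segment in each junction. Form four probes that use these four paths wherever a segment is chosen, and that coincide elsewhere. Their signed sum is twice the indicator of the chosen segments. A junction has $O(p^2)$ inner segments, so $O(p^2)$ such choices exhaust $I$. \done

Proof of \emph{Lemma} \ref{L:sites}: we build one site in Lemmas~\ref{L:hull}--\ref{L:one}, and then pack sites greedily.

Let $s$ be a small number that is fixed last. It is larger than all the bounds on set sizes in Lemmas~\ref{L:hull}--\ref{L:one}, none of which depends on $s$. We work in an induced subgraph $G'$ of $G$ in which
\begin{equation}\label{E:local}
|\partial_{G'}Z|\ge\frac{|Z|^\gamma}{3\Delta}\quad\text{whenever }|Z|\le s .
\end{equation}
Let $D$ be a small set of deleted nodes. In these lemmas, $\partial$ without a subscript refers to $G'-D$. With $\varphi(b)=(3\Delta b)^{1/\gamma}$, Eq.~\eqref{E:local} gives, for sets $Z$ in $G'-D$,
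\begin{equation}\label{E:gap}
|Z|\le s\quad\Longrightarrow\quad|Z|\le\varphi(|D|+|\partial Z|).
\end{equation}

A \emph{hull} of a small set $Z$ in $G'-D$ is a set $\Omega\supset Z$ of at most $s$ nodes of $G'-D$ for which $|\partial\Omega|$ is minimum. By Eq.~\eqref{E:gap}, $|\Omega|\le\varphi(|D|+\Delta|Z|)$, so hulls are small.

A set $Z$ has \emph{rays of length $j$} if there are disjoint paths of $j$ nodes in $G'-D$, one starting at each node of $Z$. It is \emph{free for $D$} if it has rays of length greater than $\varphi(|D|+|Z|)$. A free set satisfies
\begin{equation}\label{E:free}
Z\subset Z'\cup Y,\ \ \partial Z'\subset Y,\ \ |Z'|\le s\ \Longrightarrow\ |Y|\ge|Z| .
\end{equation}
Otherwise one ray would avoid $Y$ and lie in $Z'$, contrary to Eq.~\eqref{E:gap}.

\begin{lemma}\label{L:hull}
Let $\Omega$ be a hull.
\begin{itemize}
\item[(a)] Every free set $Z\subset\Omega$ is linked to $\partial\Omega$ by paths that lie in $\Omega$ except for their last nodes.
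\item[(b)] For every small $j$, the set $\partial\Omega$ has rays of length $j$ that avoid $\Omega$.
\end{itemize}
Consequently, a small free set has rays of any prescribed small length.
\end{lemma}

\emph{Proof}: for (a), let $Y$ separate $Z$ from $\partial\Omega$. The set $Z'$ of nodes reachable from $Z\setminus Y$ in $G'-D-Y$ lies in $\Omega$. Eq.~\eqref{E:free} gives $|Y|\ge|Z|$. Apply Menger's theorem, and stop each path at its first node in $\partial\Omega$.

For (b), take $z\in\partial\Omega$ and a hull $\Omega'$ of $\Omega\cup\{z\}$. Then $|\partial\Omega'|\le|\partial\Omega|+\Delta$. We claim that $\partial\Omega$ is linked to $\partial\Omega'$ outside $\Omega$. If not, a set $Y$ with $|Y|<|\partial\Omega|$ separates them in $G'-D-\Omega$. Add to $\Omega$ the nodes reachable from $\partial\Omega\setminus Y$ in $G'-D-\Omega-Y$. The resulting set lies in $\Omega'$ and has its boundary in $Y$. This contradicts the minimality of $|\partial\Omega|$.

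Stop the paths at their first nodes in $\partial\Omega'$. The path from $z$ has at least one link. Repeat with $\Omega'$ in place of $\Omega$, always taking $z$ to be the current end of a path that is still too short. At most $j|\partial\Omega|$ steps are needed. The boundaries grow by at most $\Delta$ per step, so by Eq.~\eqref{E:gap} all the hulls remain small. \subdone

The next lemma is a standard rerouting argument, as in \cite{diestel}.

\begin{lemma}\label{L:reroute}
Let $Z_1,\dots,Z_M$ be disjoint connected node sets, each containing a node of $T$. Let $\mathcal{L}$ link $A$ to $T$. Then $A$ is linked to $T$, within $\mathcal{L}\cup Z_1\cup\dots\cup Z_M$, by paths that meet a set $Z_c$ only if one of them ends in $Z_c$.
\end{lemma}

\emph{Proof}: within this union, take a linkage with the fewest links that do not lie inside a single $Z_c$. Suppose that it meets $Z_c$ but no path ends there. Walk inside $Z_c$ from a node of $T$ to the first node on the linkage, and divert the corresponding path along this walk. The discarded part contains a link leaving $Z_c$, which contradicts minimality. \subdone

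\begin{lemma}\label{L:wall}
For every small $M$ there are small numbers $1/\eta$ and $g_M$ with the following property. Let $B\ne\emptyset$ and $U$ be disjoint node sets of $G'$ with $|U|\le\eta|B|$. Then $G'-U$ contains a wall of order $M$ with at most $g_M$ nodes, and a path of length $O(\eta^{-1}\log n)$ from $B$ to this wall.
\end{lemma}

\emph{Proof}: by \cite{chekuri}, there is a $w=M^{O(1)}$ such that every graph of treewidth at least $w$ has a $2M\times2M$ grid minor. Such a graph contains a wall of order $M$, since walls have maximum degree three. Put $a=\lceil(25\Delta^2w)^{1/\gamma}\rceil$ and $\eta=w/a<1/4$.

Grow a ball around $B$ in $G'-U$. At some radius $O(\eta^{-1}\log n)$, the next layer has at most $\eta$ times as many nodes as the ball. This ball $Z$ satisfies $|\partial_{G'}Z|\le2\eta|Z|$. It suffices to find in $G'[Z]$ a subgraph of treewidth at least $w$ with at most $g_M$ nodes.

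The separator theorem of \cite{plotkin} states the following for every integer $j\ge1$. A graph on $N$ nodes either has a $K_{w+1}$ minor whose branch sets have radius $O(j\log N)$, or has $O(N/j+jw^2\log N)$ nodes whose removal leaves components of at most $2N/3$ nodes. In the first case it has a subgraph of treewidth at least $w$ with $O(jw^2\log N)$ nodes.

Let $j$ be a large constant multiple of $\eta^{-1}\log n$, and let $g_M$ be a large constant multiple of $j^2w^2\log n$. Suppose that the required subgraph does not exist. Then every subgraph of $G'[Z]$ with $N>g_M$ nodes has a separator of $O(N/j)$ nodes. Separating recursively, for $O(\log n)$ levels, removes at most $\eta|Z|$ nodes and leaves components of at most $g_M$ nodes.

These components have tree decompositions with bags of at most $w$ nodes. Repeatedly take a deepest bag whose subtree contains more than $a$ remaining nodes, remove the bag, and set the rest of these nodes aside. This removes at most $w|Z|/a=\eta|Z|$ further nodes. What is left has at least $|Z|/2$ nodes, in components $Z_i$ of at most $a$ nodes. By Eq.~\eqref{E:local},
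\[
\frac{a^{\gamma-1}}{3\Delta}\cdot\frac{|Z|}{2}\le\sum_i|\partial_{G'}Z_i|\le4\Delta\eta|Z| .
\]
This gives $a^\gamma\le24\Delta^2w$, a contradiction. \subdone

\begin{lemma}\label{L:one}
Let $D$ be small, and let $A$ be free for $D$, with $|A|\le4$. Then $G'-D$ contains a site at $A$ with a small body. The bound on the body does not depend on $\ell$.
\end{lemma}

\emph{Proof}: we construct $|A|$ disjoint junctions one at a time, and add their nodes other than ports to $D$. After $i$ steps the following will hold.
\begin{itemize}
\item The set $D$ is small. The set $A$ is free for $D$, and so is the set of ports of each junction.
\item There is a small family $\mathcal{L}$ of $i$ disjoint paths in $G'-D$ from $A$ to ports.
\end{itemize}
This is true for $i=0$. Suppose that it holds for some $i<|A|$.

\textbf{Step 1: reaching a new wall.} Choose a small $M$ with
\[
M>\varphi(|D|+2p),\qquad M\ge(2p+2)(p+9).
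\]
Take $\eta$ and $g_M$ from Lemma~\ref{L:wall}, and a small $\ell_1>\varphi(|D|+g_M+p)$. By Lemma~\ref{L:hull}, choose rays of length $\ell_1$ for $A$ and, separately, for each set of ports. Let $U$ consist of $D$ and the nodes of these rays and of $\mathcal{L}$. It is small.

Give the nodes of $G'-D$ unit capacities, and regard $\mathcal{L}$ as a flow from $A$. Let $Z'$ be the set of nodes to which one more unit can be sent along an augmenting path. As in the proof of Menger's theorem, there is a set $Y$, with at most one node on each path of $\mathcal{L}$ and no other nodes, such that $A\subset Z'\cup Y$ and $\partial Z'\subset Y$. Since $i<|A|$, Eq.~\eqref{E:free} gives $|Z'|>s$.

Run the search for augmenting paths until it has reached a set $B$ of $\lceil|U|/\eta\rceil$ nodes outside $U$. The augmenting paths to these nodes lie in $U\cup B$, so they are small. Lemma~\ref{L:wall} gives a wall $W$ of order $M$ and a small path from $B$ to $W$, both avoiding $U$. Follow the augmenting path and then this path, and stop at the first node $z$ in $W$. Augmenting gives a small family $\mathcal{L}'$ of $i+1$ disjoint paths from $A$ to the old ends and $z$. It meets $W$ only in $z$.

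\textbf{Step 2: choosing a junction in the wall.} Let the $c$-th \emph{strip} consist of column $c$ and the inner nodes of the horizontal segments that join it to column $c+1$. The strips are connected, partition $W$, and meet every row.

Let $\Omega$ be a hull of $W$. The bottom ends of any $2p$ columns form a free set, because the columns are rays of length at least $M$. By Lemma~\ref{L:hull}(a), some $2p$ nodes of $\partial\Omega$ are linked to bottom ends of columns. Apply Lemma~\ref{L:reroute} to the strips, with $T$ the set of all bottom ends. We obtain $2p$ disjoint paths from $\partial\Omega$ that end in $2p$ different strips and meet no other strip.

By the choice of $M$, some $p+8$ consecutive strips avoid these paths and $z$. Their columns, between rows $p+1$ and $3p+12$ of $W$, define the new junction. Let $J$ be its set of nodes other than ports.

We claim that its $p$ ports are linked to $\partial\Omega$ in $G'-D-J$. Let $|Y|<p$. One of the lowest $p$ rows of $W$ avoids $Y$. For some port, the part of its column from the bottom of $W$ up to the port avoids $Y$. Finally, each node lies on at most one of the $2p$ paths and in at most one strip, so one of these paths avoids $Y$ together with its strip. These pieces connect a port to $\partial\Omega$ and avoid $Y\cup J$. The claim follows from Menger's theorem.

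Stop the paths of this linkage at their first nodes in $\partial\Omega$, and extend them by Lemma~\ref{L:hull}(b). This gives the new ports rays of length $\ell_1$ that avoid $J$. The rays chosen in Step~1 avoid $W$. By the choice of $\ell_1$, the set $A$ and all the sets of ports are free for $D\cup J$.

Extend the path of $\mathcal{L}'$ that ends at $z$ to a new port, using the strip of $z$, the lowest row of $W$ and the column of that port. Add $J$ to $D$. This completes the induction.

\textbf{Step 3: leads and exits.} Now $\mathcal{L}$ links all of $A$ to ports. Let $\Omega$ be a hull of the set of all ports and all nodes of $\mathcal{L}$. By Lemma~\ref{L:hull}(a), the $p=4(h+4)$ ports of each junction are linked to $\partial\Omega$. The sets that are linked to a given set are the independent sets of a matroid \cite{perfect}. There are at most four junctions, so successive augmentation selects $h+4$ ports from each, whose union is linked to $\partial\Omega$. Stop these paths at their first nodes in $\partial\Omega$.

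Apply Lemma~\ref{L:reroute} to $\mathcal{L}$, with $T$ the set of all ports, and with these paths minus their last nodes as the sets $Z_c$. We obtain leads in $\Omega$ that meet at most four of the paths. Discard the junctions at which no lead ends. For each other junction keep $h$ untouched paths, and extend them by rays of length $\ell$ from Lemma~\ref{L:hull}(b). These are the exits. The body lies in $\Omega\cup D$, and the bound on this set did not involve $\ell$. \subdone

We now pack the sites. We will take $q\ge\Delta(s+2)$. Then $|F|\ge2q$ implies $n\ge2s+4$, and every set $Z$ of at most $s$ nodes has at least $|Z|^\gamma$ outside neighbors in $G$.

For the root site take $G'=G$ and $D=\emptyset$. Since $G$ is 3-connected, $\{z_1,z_2\}$ is linked to the boundary of its hull. It is therefore free, by Lemma~\ref{L:hull}(b), and Lemma~\ref{L:one} applies.

Let $U$ be the set of nodes of the sites constructed so far, including their tails. We prune $G-U$ in the manner of \cite{saranurak}. While the remaining graph has a nonempty set $Z$ of at most $s$ nodes that sends fewer than $|Z|^\gamma/3$ links to the other remaining nodes, remove $Z$. Such a set sends more than $2|Z|^\gamma/3$ links to nodes already removed. Each step therefore decreases the number of links between removed and remaining nodes, and there are at most $\Delta|U|$ steps. The final removed set $U'\supset U$ has at most $(1+\Delta s)|U|$ nodes, and $G'=G-U'$ satisfies Eq.~\eqref{E:local}.

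Call a node \emph{spoiled} if it lies in $U'$, or in a connected set $Z$ of $G'$ with $|Z|\le s$ and $|\partial_{G'}Z|\le2$. By 3-connectivity, each such $Z$ contains a neighbor of $U'$. A given node lies in at most $(s+3)^2$ such sets; this is a simple case of the count in \cite{fomin}. To see it, explore $Z$ from that node in a fixed order, asking of each new neighbor whether it belongs to $Z$. There are at most $s+2$ questions and at most two negative answers, whose positions determine $Z$. Hence at most $|U'|(1+\Delta s(s+3)^2)$ nodes are spoiled.

Suppose that neither end of $e=uv\in F$ is spoiled. Let $\Omega$ be a hull of $\{u,v\}$ in $G'$, with $D=\emptyset$. By Menger's theorem, $u$ and $v$ have fans to $T=\partial_{G'}\Omega$. Lemma~\ref{L:link} gives $Q_1,\dots,Q_4$, whose inner nodes lie in $\Omega$. By Lemma~\ref{L:hull}(b), the set $A$ of their ends is free for $D=\Omega$. Lemma~\ref{L:one} then gives a site for $e$ that is disjoint from the earlier sites. All the bodies have at most $g$ nodes, for a small $g$ that does not depend on $\ell$ or $s$.

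A site has at most $g+4h\ell$ nodes. So there is a small $q$ such that, with the root site and $m$ other sites in place, at most $(m+1)q$ links have a spoiled end. The process continues until $m\ge|F|/q-1\ge|F|/(2q)$. \done

Proof of \emph{Lemma} \ref{L:connect}: let $X_0$ be the body of the root site, and let $X_1,\dots,X_m$ be the other bodies. Take $h=\lceil c\Delta\log^2n\rceil$ for a large absolute constant $c$, and put
\begin{align*}
t&=\lceil4(h+2)\ln n\rceil, & \lambda&=16t^2,\\
\kappa&=(h+1)g+2\lambda g, & \ell&=\lceil(\kappa+1)^{1/\gamma}\rceil .
\end{align*}
After the deletion of at most $\kappa$ nodes from $G$, at most one component has $\ell$ or more nodes. Otherwise the smaller of two such components would violate Eq.~\eqref{E:bf}.

\textbf{Step 1: choosing the sites.} We adapt the component-merging argument of \cite{censor}. Delete all the bodies. In each of $t$ rounds, restore each deleted body $X_i$ with $i\ge1$ independently with probability $1/(4t)$. We keep the sites whose bodies are never restored.

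Fix a set $Y$ of fewer than $h$ nodes. Let $Y^*$ be the union of $Y$, $X_0$ and the bodies that meet $Y$. Then $|Y^*|\le(h+1)g$. We follow the process in $G-Y^*$. Call a component of the current graph \emph{big} if it contains a whole tail. The number of big components never increases. Every body outside $Y^*$ has a tail that avoids $Y$, so while it is deleted it is adjacent to a big component.

Suppose that there are at least two big components, and let $K$ be one of them. A \emph{connector} is a set of one or two deleted bodies outside $Y^*$ whose restoration merges $K$ with another big component. We claim that there are $\lambda$ disjoint connectors.

If not, the union $Y'$ of a maximal disjoint family has at most $2\lambda g$ nodes. Since $|Y^*\cup Y'|\le\kappa$, some path in $G-Y^*-Y'$ joins $K$ to another big component. List the deleted bodies in the order in which this path visits them. The first is adjacent to $K$, and the last is adjacent to another big component. Take the earliest body $X$ that is adjacent to a big component other than $K$. If $X$ is first in the list, it is a connector. Otherwise its predecessor is adjacent to $K$, and the two form a connector. Here we use that the bodies are connected. Either case contradicts maximality.

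In the next round, $K$ is therefore merged with probability at least $1-(1-1/(16t^2))^\lambda>1/2$. So if there are $N\ge2$ big components, their expected number after the round is at most $3N/4$. The expectation of $N-1$ thus shrinks by a factor of $3/4$ in each round. More than one big component survives with probability at most $n(3/4)^t\le n^{-h-1}$.

There are at most $n^h$ sets $Y$. By Markov's inequality, more than $m/2$ bodies are restored with probability at most $1/2$. Hence some outcome keeps at least $m/2$ sites besides the root and has the following property. For every $Y$ with $|Y|<h$, the tails that avoid $Y$ lie in one component after $Y$ and the kept bodies are deleted from $G$.

\textbf{Step 2: Steiner trees.} Delete the kept bodies. For each kept junction add a \emph{terminal}, adjacent to the first nodes of its $h$ tails. The other nodes still have degree at most $\Delta$, and no two terminals are adjacent. By Step~1, deleting fewer than $h$ nonterminal nodes leaves all the terminals connected. Any two terminals are therefore joined by $h$ paths that share no link and no nonterminal node.

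Cheriyan and Salavatipour \cite{cheriyan} proved that, under this condition, a terminal set $T$ is contained in $\Omega(h/\log|T|)$ trees that pairwise share no link and no nonterminal node. For large $c$ we obtain $4\lceil\Delta\ln n+1\rceil$ such Steiner trees.

\textbf{Step 3: from Steiner trees to strands.} Suppose that the terminals are partitioned into $N\ge2$ classes, and take an unused Steiner tree. Contract each class to a vertex, and choose a minimal subtree that contains all the class vertices. Cut this subtree at the class vertices. We get trees whose leaves are class vertices and whose other vertices are nonterminals. If they have $j_1,j_2,\dots$ leaves, then $\sum_i(j_i-1)=N-1$.

A tree with $j$ leaves and maximum degree at most $\Delta$ has at least $(j-1)/\Delta$ disjoint paths between leaves. Indeed, root it at an inner vertex, and take a deepest vertex with at least two of the original leaves below it. It has at most $\Delta$ such leaves. Join two of them, remove its subtree, and repeat.

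We obtain at least $(N-1)/\Delta$ paths between terminals, whose interiors are disjoint and contain no terminal. They lie in a tree, so they create no cycle on the classes. Merging classes along them multiplies $N-1$ by at most $1-1/\Delta$.

Starting from singleton classes, $\lceil\Delta\ln n+1\rceil$ Steiner trees therefore yield a spanning tree of paths on the terminals. Do this four times with different Steiner trees. Finally, replace each link from a terminal to a tail by the initial part of the corresponding exit. The first node of a tail lies on at most one path, so each exit is used at most once. The resulting strands form $\mathcal{T}_1,\dots,\mathcal{T}_4$. \done

Proof of \emph{Theorem} \ref{Tm:lower}: for (a), take two cycles of length $n/2$ and join corresponding nodes by rungs. Let $\mathbf{c}_i$ be the indicator of the two links between rungs $i$ and $i+1$, with indices taken cyclically. For 2-identifiability, some probe must distinguish $\mathbf{c}_{i-1}$ from $\mathbf{c}_i$, for every $i$.

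Suppose that rung $i$ has no access link. The numbers of links that a probe uses in $\mathbf{c}_{i-1}$ and in $\mathbf{c}_i$ then have the same parity. They differ only if one is 0 and the other is 2. In that case the probe is confined to an arc of the ring and turns around at one of the two extreme rungs of the arc. Each probe therefore serves at most two of at least $n/2-3$ indices.

For (b), take the complete tree of depth $j\ge2$ in which every inner vertex has $2L+2$ children. Take $L$ copies of it, and join the $L$ copies of each vertex into a clique. The maximum degree is $3L+2$, and $n\le2L(2L+2)^j$. Deleting fewer than $L$ nodes leaves one copy of the tree intact, and every other node is adjacent to that copy. So the graph is $L$-connected, and hence $(1,L)$-bottleneck-free.

Removing one clique cuts a simple path into at most $L+1$ pieces. A probe therefore enters at most $L+1$ of the subtrees below any vertex, and reaches at most $(L+1)^j$ of the $(2L+2)^j$ leaf cliques. For 1-identifiability every link must be covered, so at least $2^j\ge(n/2L)^{1/\log_2(2L+2)}$ probes are needed. \done

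\end{document}
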